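# Sparse Representation Vertex Classification at the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dictionary of the sparse representation vertex classifier is an adjacency matrix, so it is square. When an exact representation is required, the classifier solves an ill-conditioned symmetric linear system. We determine its behavior on dense stochastic blockmodels with invertible block matrix. With two classes, the error converges to an explicit positive constant, about $0.33$ for the model simulated by Chen, Shen, Vogelstein and Priebe. Discarding a fixed number $m$ of training columns changes this limit, however large the graph. Under an explicit sign condition the limit decays exponentially in $m$, and we find the exact rate. With three or more classes, for almost all model parameters, the classifier asymptotically returns one fixed label whatever the class of the test vertex.

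**Index Terms.** Sparse representation, vertex classification, stochastic blockmodel, interpolation, matrix Cauchy distribution.

## 1 Introduction

In many networks the label of a vertex has to be predicted from its edges to labeled vertices. Chen, Shen, Vogelstein and Priebe [1] proposed to do this with the sparse representation classifier (SRC) of Wright et al. [2]. The adjacency column of the test vertex is approximated by a combination of training columns. The vertex is assigned to the class whose share of the combination leaves the smallest residual. The approximation is controlled by a tolerance or by a sparsity level $s$. It is noted in [1] that one may instead require an exact representation, and that large $s$ can bring the selected columns close to linear dependence.

Graphs make this end of the range special. For images, the numbers of features and of training samples are unrelated. For a graph they are equal, because each training vertex supplies one of each. An exact representation therefore solves a square system, and $\ell_1$ minimization has nothing to choose. We ask: how much does the classifier still know about the test vertex?

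The answer depends on the number of classes. With two classes, the leading noise terms cancel, and the remaining noise has the same order as the signal. The error then has a nontrivial limit, which we compute, and which is sensitive to the removal of a bounded number of columns. With three or more classes there is generically no cancellation, and the prediction is fixed by the edge variances and the priors.

Section 2 gives the model and related work, and Section 3 explains the cancellation. Section 4 states the results, Section 5 evaluates them in examples, and Section 6 discusses their limitations. The proofs are in the Appendix.

## 2 Background and Framework

### 2.1 Vertex Classification in the Blockmodel

**Definition 1 (Stochastic blockmodel).** Each vertex independently belongs to block $k\in[K]$ with probability $\pi_k>0$. Given the blocks, edges are independent, and distinct vertices of blocks $k$ and $l$ are adjacent with probability $B_{kl}$. Throughout, $B$ is fixed, symmetric and invertible, with entries in $(0,1)$. A fixed surjection $c:[K]\to[J]$, $J\ge2$, assigns a class to each block. The class priors are $p_j=\sum_{c(k)=j}\pi_k$.

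We observe the $n\times n$ adjacency matrix $A$ of the training vertices and their classes. We also observe the vector $\phi\in\{0,1\}^n$ of edges to a test vertex of unknown class $Y$. The error of a prediction $\hat Y$ is the unconditional probability $L_n=P(\hat Y\ne Y)$. We write $\Rightarrow$ for convergence in distribution.

### 2.2 Related Work and Definitions

The consistency theorem of [1] assumes non-negative coefficients, a constraint that its algorithm and experiments do not impose. Shen et al. [3], [4] study a variant that keeps $n/\log n$ columns chosen by screening. These results do not describe the unconstrained exact representation.

In regression with independent rows, the risk of least squares diverges at the interpolation threshold [5]. Feinberg [6], extending work of Girko, found the law of the solution of a rotation-invariant, non-symmetric random system. Vershynin [7] bounded the inverse of a symmetric random matrix. Our question needs a joint limit law in which a non-centered Bernoulli matrix appears next to its own inverse.

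That law comes from quantum scattering. Brouwer [8] conjectured that blocks of random resolvents follow the matrix Cauchy distribution of Hua [9]. It was established for unitarily invariant ensembles in [10], and in the scalar case very generally in [11]. The Wishart matrix in Proposition 1 is the one found for time delays in [12].

Our Proposition 4 is a block version of the Cauchy law and serves only as a tool. Its proof combines a Schur complement symmetry with Gaussian rotation invariance. A closely related combination, based on edge switchings, is used for regular graphs by He, Huang and Wang [13]; see also [14]. Our comparison steps use Lindeberg's method, with a parity gain in the spirit of [15]. We take the local law and eigenvector estimates from [16], [17].

**Definition 2 (Variance scaling).** Let $V_{kl}=B_{kl}(1-B_{kl})$. Define $v\in(0,\infty)^K$ and the positive stochastic matrix $Q$ by
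$$v_l\sum_k V_{lk}\pi_kv_k=1,\qquad Q_{lk}=v_lV_{lk}\pi_kv_k. \tag{1}$$
The vector $v$ exists and is unique, since $\log v$ minimizes the strictly convex, coercive function $\frac12\sum_{k,l}\pi_k\pi_lV_{kl}e^{t_k+t_l}-\sum_k\pi_kt_k$.

**Definition 3 (Limit law).** For $m\ge0$, let $\Lambda_m$ be the product of independent $\chi^2_{2m+3}$ and $\mathrm{Beta}(\frac{m+1}2,\frac{m+1}2)$ variables. With $\mathcal N$ an independent standard normal variable, put
$$\Psi_m(x)=P\big(\mathcal N/\sqrt{\Lambda_m}>x\big). \tag{2}$$

By Proposition 1(a), $\mathcal N/\sqrt{\Lambda_0}$ is distributed as an off-diagonal entry of a Cauchy matrix. Integrating its density, given by Fyodorov and Nock [18, Eq. (23) and Appendix A], yields
$$\Psi_0(\sinh y)=\frac12-\frac2{\pi^2}\Big(\frac y{\cosh y}+\int_0^y\frac{t\,dt}{\sinh t}\Big). \tag{3}$$

## 3 Motivation

Given coefficients $\beta$, let $f_j$ be the part of $A\beta$ contributed by the columns of class $j$, and let $r_j=\|\phi-f_j\|$. Heuristically, the least singular value of $A$ has order $n^{-1/2}$. When $A\beta=\phi$, each $f_j$ should then have norm of order $n$, although the $f_j$ sum to a vector of norm at most $\sqrt n$. The noise in $r_j^2$ has order $n^2$, while the signal has order $n$.

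For two classes, however,
$$r_2^2-r_1^2=\langle f_1-f_2,\ \phi+(\phi-A\beta)\rangle. \tag{4}$$
For a least squares fit, the residual $\phi-A\beta$ is orthogonal to $f_1$ and $f_2$. The terms of order $n^2$ then cancel exactly.

## 4 The Classifier at the Interpolation Threshold

### 4.1 The Algorithm

**Algorithm 1.** Fix an integer $m\ge0$.

1. Let $\hat\beta$ minimize $\|\phi-A\beta\|$ subject to $\beta_1=\dots=\beta_m=0$.
2. Compute the class residuals $r_j$ of $\hat\beta$.
3. Return $\hat Y=\arg\min_jr_j$, breaking ties arbitrarily.

Normalizing the columns and $\phi$, as in [1], does not change this prediction. When $m=0$ and $A$ is invertible, Algorithm 1 is exactly the noiseless SRC of [1]. It is also SRC by orthogonal matching pursuit at $s=n$. For $m\ge1$, the dictionary is the one available when the labels of $m$ training vertices are withheld.

### 4.2 The Limiting Error for SBM

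Put $Q_l(j)=\sum_{c(k)=j}Q_{lk}$ and
$$\omega_j=\sum_l\frac{\pi_l}{v_l}\,Q_l(j)\big(1-Q_l(j)\big). \tag{5}$$
The first lemma gives the residuals to leading order.

**Lemma 1.** *The matrix $A$ is invertible with probability tending to one. Given that the test vertex is in block $q$,*
$$(r_j^2/n^2)_{j\in[J]}\Rightarrow(v_q\Lambda_m)^{-1}(\omega_j)_{j\in[J]}.$$

For $J=2$ we always have $\omega_1=\omega_2$, so the next order is needed. Let $\sigma_k=1$ if $c(k)=1$ and $\sigma_k=-1$ otherwise, and let $\bar\sigma=Q\sigma$. Writing $D_x=\mathrm{diag}(x)$, define
$$\begin{aligned}
\mu_q&=\sum_l\pi_l\big(B_{lq}^2+\sigma_q\bar\sigma_lV_{lq}\big),\qquad u^q=(B^{-1}D_\sigma B-D_{\bar\sigma})D_\pi Be_q,\\
\tau_q^2&=\frac1{v_q}\sum_l\frac1{v_l}\Big(\frac{(u^q_l)^2}{\pi_l}+\pi_lB_{lq}(1-\bar\sigma_l^2)\Big).
\end{aligned} \tag{6}$$
Since $|\bar\sigma_l|<1$, we have $\tau_q>0$.

**Lemma 2.** *Let $J=2$. Given that the test vertex is in block $q$,*
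$$\sigma_q(r_2^2-r_1^2)/n\Rightarrow\mu_q+\tau_q\,\mathcal N/\sqrt{\Lambda_m}.$$

The two lemmas determine the error.

**Theorem 1 (Two classes).** *Let $J=2$. For every fixed $m$,*
$$L_n\to L(m):=\sum_q\pi_q\Psi_m(\mu_q/\tau_q)\in(0,1).$$
*Moreover, $L(m)\to0$ as $m\to\infty$ if and only if $\kappa:=\min_q\mu_q/\tau_q>0$. In that case*
$$L(m)\le\tfrac12(1+\kappa^2)^{-(m+1)/2},\qquad\lim_{m\to\infty}\frac{\log L(m)}m=-\frac12\log(1+\kappa^2).$$

**Theorem 2 (Three or more classes).** *Let $J\ge3$ and fix $m$. With probability tending to one, $\hat Y$ minimizes $\omega_j$. For Lebesgue-almost every $(B,\pi)$ the minimizer $j^*$ is unique, and then*
$$P(\hat Y=j^*)\to1,\qquad L_n\to1-p_{j^*}.$$
*If all entries of $V$ are equal, the minimizers are exactly the rarest classes.*

**Theorem 3 (Small tolerances).** *Let $\epsilon_n=o(n^{-1/2})$. The limits for $m=0$ in Theorems 1 and 2 remain valid for any choice of coefficients satisfying $\|\phi-A\beta\|\le\epsilon_n\|\phi\|$. This includes $\ell_1$ minimization and orthogonal matching pursuit run to tolerance $\epsilon_n$.*

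We add three remarks. First, when $\kappa>0$, the limiting error falls below $\delta$ after $O(\log(1/\delta))$ labels are withheld. By a diagonal argument, Algorithm 1 is then consistent if $m$ tends to infinity slowly enough.

Second, the term $\sum_l\pi_lB_{lq}^2$ in $\mu_q$ is the signal. The other term records which class absorbs more of the noise in $\phi$, and it can dominate. For $B_{11}=B_{22}=0.7$, $B_{12}=0.3$ and $\pi=(0.1,0.9)$, we get $\mu_1=-0.038$.

Third, because a class may contain several blocks, the theorems cover the linkage reversion contamination of [1] at every rate in $(0,1)$. The contaminated block matrix is invertible exactly when $B_{\rm un}$ and $\mathbf 1\mathbf 1^T-2B_{\rm un}$ are.

## 5 Numerical Examples

The numbers here are evaluations of (1), (3) and (6), not simulations. The model simulated in [1] has $B_{11}=0.7$, $B_{12}=0.32$, $B_{22}=0.75$ and $\pi=(0.4,0.6)$.

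| $q$ | $v_q$ | $\mu_q$ | $\tau_q$ | $\Psi_0(\mu_q/\tau_q)$ |
|---|---|---|---|---|
| 1 | 2.109 | 0.215 | 0.694 | 0.380 |
| 2 | 2.275 | 0.419 | 0.749 | 0.299 |

Noiseless SRC therefore has limiting error about $0.33$. For comparison, the Bayes error tends to $0$, and always guessing the larger class gives $0.40$. Theorem 1 also gives $L(70)<0.01$, so withholding seventy labels removes nearly all of the error.

Next take three classes, with $B_{kk}=0.7$, $B_{kl}=0.3$ for $k\ne l$, and $\pi=(0.40,0.35,0.25)$. This model satisfies the correlation condition of [1], so SRC is consistent at $s=1$. At $s=n$ it predicts class 3 with probability tending to one, and its error tends to $0.75$.

## 6 Discussion

For fixed $m$, Algorithm 1 is never consistent with two classes, and is generically uninformative with more. Some cases remain open:

- tolerances of order $n^{-1/2}$, where the zero coefficients are chosen using the edges;
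- ties among the minimizers of $\omega_j$, as in fully symmetric models with $J\ge3$;
- sparse graphs, singular $B$, and occlusion, which creates entries of zero variance.

## 7 Appendix

### 7.1 The Matrix Cauchy Distribution

For complex symmetric $\Gamma$ with $\operatorname{Im}\Gamma\succeq0$, let $S(\Gamma)=(\Gamma-\mathrm i)(\Gamma+\mathrm i)^{-1}$. This is a symmetric contraction. Since $\|(\Gamma+\mathrm i)^{-1}\|\le1$, each derivative of $S$ is bounded on this set.

Let $\mathcal C_p$ be the law on real symmetric $p\times p$ matrices with density proportional to $\det(I+C^2)^{-(p+1)/2}$. Classically [8], [9], $C\sim\mathcal C_p$ if and only if $S(C)$ is distributed as $UU^T$, with $U$ Haar distributed on $U(p)$.

The *sweep* on the first group of coordinates is the map
$$\begin{pmatrix}C&X\\X^T&D\end{pmatrix}\mapsto\begin{pmatrix}-C^{-1}&C^{-1}X\\X^TC^{-1}&D-X^TC^{-1}X\end{pmatrix}. \tag{7}$$
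On the graph $\{(x,y):y=\Gamma x\}$ it replaces $(x_1,y_1)$ by $(y_1,-x_1)$. As $S$ maps $y+\mathrm ix$ to $y-\mathrm ix$, the sweep replaces $S$ by $\Omega S\Omega$, where $\Omega=\mathrm{diag}(-\mathrm iI,I)$. Thus $\mathcal C_p$ is invariant under sweeps, as well as under orthogonal conjugation.

A *Cauchy form* on a Euclidean space is a random bilinear form whose matrix in an orthonormal basis has law $\mathcal C_p$. Sweeping it on a subspace gives another Cauchy form. Below, unitary matrices act by $S\mapsto USU^T$.

**Proposition 1.**

*(a) Let $\Gamma\sim\mathcal C_{p+R}$ have blocks $C,X,D$ as in (7), with $C$ of size $p$. Then $C\sim\mathcal C_p$. The columns of $X$ can be realized as independent $N(0,W)$ vectors given a random matrix $W\succ0$. The law of $W$ does not depend on $R$, and $(W^{-1})_{11}$ is distributed as $\Lambda_{p-1}$.*

*(b) For $p\ge2$, an $SU(p)$-invariant law on symmetric contractions gives no mass to $\{\det(I-S)=0\}$.*

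*(c) Let $\Gamma_p$ be the corners of an infinite random real symmetric matrix. If the law of $S(\Gamma_p)$ is $SU(p)$-invariant for every $p$, then $\Gamma_p\sim\mathcal C_p$ for every $p$.*

*Proof.* (a) Substitute $X=(I+C^2)^{1/2}X_0$ and $D=X_0^TCX_0+T^{1/2}D_0T^{1/2}$, where $T=I+X_0^TX_0$. Then
$$\det(\Gamma+\mathrm i)=\det(C+\mathrm i)\,\det T\,\det(D_0+\mathrm i). \tag{8}$$
The Jacobian is $\det(I+C^2)^{R/2}(\det T)^{(R+1)/2}$. Hence $(C,X_0,D_0)$ has density proportional to
$$\det(I+C^2)^{-\frac{p+1}2}\,\det(I+X_0X_0^T)^{-\frac{2p+1+R}2}\,\det(I+D_0^2)^{-\frac{p+R+1}2}. \tag{9}$$
The middle factor is the density of $R$ columns that are independent $N(0,\mathcal L^{-1})$ given a standard Wishart matrix $\mathcal L$ with $2p+1$ degrees of freedom. Take $\mathcal L$ independent of $C$, and put $W=(I+C^2)^{1/2}\mathcal L^{-1}(I+C^2)^{1/2}$.

Then $(W^{-1})_{11}$ is the product of $((I+C^2)^{-1})_{11}$ and an independent $\chi^2_{2p+1}$ variable. The first factor equals $(1-\operatorname{Re}S(C)_{11})/2$. With $S(C)=UU^T$, this is the squared norm of the imaginary part of the first row of $U$, which is $\mathrm{Beta}(p/2,p/2)$.

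(b) By Takagi's factorization, every orbit contains a diagonal matrix. A generic diagonal element of $SU(p)$ moves all its diagonal entries away from $1$. So the real-analytic function $U\mapsto\det(I-USU^T)$ is nonzero almost everywhere on $SU(p)$. Now apply Fubini's theorem.

(c) Let $P>p$. The group $SU(P)$ acts transitively on the symmetric unitary matrices of a given determinant $\zeta$. So the law of $\Gamma_P$ is a mixture of the corresponding invariant laws $\nu_{P,\zeta}$. These are the conditional laws of $\mathcal C_P$ given $\det S=\zeta$. By (b), they are well defined and weakly continuous in $\zeta$.

Under $\mathcal C_P$, equations (8) and (9) with $R=1$ give
$$\det S(\Gamma_P)=\det S(\Gamma_p)\prod_{j=p}^{P-1}e^{-2\mathrm i\theta_j}.$$
Here the $\theta_j$ are independent of each other and of $\Gamma_p$, with densities proportional to $\sin^j\theta$ on $(0,\pi)$. For each integer $k\ne0$ we have $|Ee^{2\mathrm ik\theta_j}|=1-(2k^2+o(1))/j$. The product over $j>p$ therefore tends weakly to the uniform law on the circle. Convolving with the continuous density of the first factor shows that the density $h_P$ of the whole product tends to $1$ uniformly.

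By Bayes' formula and continuity, the $p\times p$ corner under $\nu_{P,\zeta}$ has density $h_P(\zeta/\det S(\cdot))$ with respect to $\mathcal C_p$, for every $\zeta$. Let $P\to\infty$. ∎

### 7.2 Resolvent Estimates

We condition on the whole sequence of block memberships. Almost surely the block sizes satisfy $n_k=\pi_kn+O(n^{2/3})$. Let $\Pi_k$ be the coordinate projection onto block $k$. Let $Z$ have columns $z_k=n^{-1/2}\Pi_k\mathbf 1$, and write
$$A=nZBZ^T+\sqrt n\,H.$$
The off-diagonal entries of $H$ are centered, with variances $V_{kl}/n$. The diagonal entries are $-B_{kk}/\sqrt n$. Sections 7.2–7.4 apply equally after a bounded number of vertices is added or removed. In this subsection, any fixed set of off-diagonal entries may also be replaced by independent centered Gaussians of the same variances.

We write $X\prec Y$, or $X=O_\prec(Y)$, if $P(|X|>n^\varepsilon Y)\le n^{-D}$ for all $\varepsilon,D>0$ and all large $n$. All variables whose expectations we take have moments bounded by powers of $n$, so these bounds pass to expectations.

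The vector Dyson equation of $H$ has a unique solution $\psi(z)$ with positive imaginary part. It is constant on blocks and solves
$$-\frac1{\psi_k}=z+\frac{B_{kk}}{\sqrt n}+\sum_l\frac{n_l-\delta_{kl}}nV_{kl}\psi_l.$$
This is the equation of a positive, piecewise constant profile. So $\psi$ is bounded, and $H$ satisfies Assumptions (A)–(C) of [17].

At $z=0$ the limiting equation is solved by $\mathrm iv$, with Jacobian $-D_v^{-1}(I+Q)D_v^{-1}$. This is invertible by the Perron–Frobenius theorem. The implicit function theorem gives, for some $c_0>0$,
$$\psi(z)=\mathrm iv+O(|z|+n^{-1/3}),\qquad|z|\le2c_0. \tag{10}$$
In particular, $0$ lies in the bulk of the spectrum.

Let $G_t=(H-\mathrm it)^{-1}$, let $(\lambda_\alpha,\mathbf u_\alpha)$ be the eigenpairs of $H$, and regard $\psi$ as a diagonal $n\times n$ matrix. We use two published results.

*Local law* ([16]; [17, Eqs. (1.7), (2.14), (2.28)]). For deterministic unit vectors $x$ and $n^{-1+\varepsilon}\le t\le1$,
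$$(G_t-\psi(\mathrm it))_{jj}\prec(nt)^{-1/2},\qquad\|G_tx\|^2\prec1/t. \tag{11}$$

*Eigenstate thermalization* ([17, Theorem 2.3], combined with eigenvalue rigidity). For deterministic $\Theta$ of bounded norm and $|\lambda_\alpha|,|\lambda_\beta|\le c_0$,
$$\mathbf u_\alpha^T\Theta\mathbf u_\beta=\delta_{\alpha\beta}\frac{\operatorname{tr}(\Theta\operatorname{Im}\psi(\lambda_\alpha))}{\operatorname{tr}\operatorname{Im}\psi(\lambda_\alpha)}+O_\prec(n^{-1/2}). \tag{12}$$

From now on, $\eta=1/(n\log n)$ and $G=G_\eta$. Since $t^2\|G_tx\|^2$ is nondecreasing in $t$, the second bound in (11) extends to $t\ge\eta$. Integrating $t$-derivatives over $[\eta,1]$ then gives, for deterministic real unit vectors $x,y$,
$$x^TGy\prec1,\qquad\|Gx\|^2\prec n,\qquad\sum_\alpha|\lambda_\alpha-\mathrm i\eta|^{-1}\prec n. \tag{13}$$

**Proposition 2.** *Uniformly in deterministic real unit vectors $x,y$, we have $x^TH\Pi_kGy\prec1$. If $H$ is replaced by $H+\Delta$, with $\Delta$ real symmetric and $|\Delta|_1:=\sum|\Delta_{ij}|\le n^{-1/20}$, then both $x^TGy$ and $x^TH\Pi_kGy$ change by $O_\prec(|\Delta|_1)$, simultaneously for all such $\Delta$.*

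*Proof.* The perturbed resolvent satisfies $G'=G-G\Delta G'$. Together with (13), this proves the claim about $x^TGy$. We also have
$$x^T(H+\Delta)\Pi_kG'y=x^TH\Pi_kGy-x^TH\Pi_kG\Delta G'y+x^T\Delta\Pi_kG'y. \tag{14}$$
So it remains to bound $X=x^TH\Pi_kGy$.

Fix an integer $r\ge1$, and let $\Xi$ be the supremum of $\|X\|_{L^{2r}}$ over unit $x,y$. With $\Phi_j=(Gy)_jX^{r-1}\bar X^r$,
$$E|X|^{2r}=\sum_{j\in\text{block }k}\ \sum_ix_i\,E[H_{ij}\Phi_j].$$
The terms with $i=j$ contribute $O_\prec(\Xi^{2r-1})$. For $i\ne j$, Taylor expansion gives $\operatorname{Var}(H_{ij})E\partial_{ij}\Phi_j$, plus a remainder of order $n^{-3/2}$ times a second derivative.

Each derivative of $\Phi_j$ is a sum of products of factors $O_\prec(1)$ and at most $2r-1$ forms of the same type as $X$. By (14) and Hölder's inequality, each remainder is $O_\prec(n^{-3/2}(1+\Xi)^{2r-1})$. Since $\sum_{i,j}|x_i|\le n^{3/2}$, the remainders total $O_\prec((1+\Xi)^{2r-1})$.

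For fixed $j$, the main terms sum to $1/n$ times the expected derivative of $\Phi_j$ in the direction $\tilde xe_j^T+e_j\tilde x^T$. Here $\tilde x=\sum_{i\ne j}n\operatorname{Var}(H_{ij})x_ie_i$ is deterministic, with norm at most $1$. The main terms therefore obey the same total bound. Hence $\Xi^{2r}\prec(1+\Xi)^{2r-1}$, so $\Xi\prec1$. As $r$ is arbitrary, Markov's inequality finishes the proof. ∎

### 7.3 Changing the Test Vectors

A *probe* in block $k$ is a vector supported on that block, of one of three kinds:

- a coordinate vector;
- the normalized indicator $n_k^{-1/2}\Pi_k\mathbf 1$;
- a *random probe*, independent of $H$, whose coordinates in the block are $n_k^{-1/2}$ times i.i.d. centered variables of variance one, either bounded or Gaussian.

A *family* $\mathbf x=(x_1,\dots,x_p)$ consists of a fixed number of probes. Its deterministic members are distinct, and its random members are independent. Its *array* is the collection of all $x_a^TGx_b$ and $x_a^TH\Pi_kGx_b$.

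Let $F(H,\mathbf x)$ be a smooth function of the array. We assume that this function and each of its derivatives are bounded where $\operatorname{Im}(x_a^TGx_b)_{a,b}\succeq0$, a condition the array always satisfies.

**Proposition 3.** *For two families with the same list of blocks, the values of $EF$ differ by $O_\prec(n^{-1/10})$.*

*Proof.* We use two facts. First, $F(OHO^T,O\mathbf x)=F(H,\mathbf x)$ whenever $O$ is orthogonal and commutes with every $\Pi_k$.

Second, by (13) and Proposition 2, every derivative of $F$ of fixed order is $O_\prec(1)$. This applies to derivatives in the entries of $H$, and in the $x_a$ along directions of norm $O_\prec(1)$ independent of $H$. It also holds at the intermediate points of the Taylor expansions below. In particular, replacing one entry of $H$ by a Gaussian changes $EF$ by $O_\prec(n^{-3/2})$.

Let $I$ be the set of vertices used by coordinate probes. At cost $O_\prec(n^{-1/2})$, make the other probes vanish on $I$. We convert them to coordinate probes in three steps.

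*Step 1: Gaussian probes.* Condition on $\mathbf x$, whose coordinates outside $I$ are $O_\prec(n^{-1/2})$. For $i\notin I$, let $O_i$ change the sign of coordinate $i$, and put
$$\Phi(H)=F(H,\mathbf x)-F(H,O_i\mathbf x).$$
All derivatives of $\Phi$ are $O_\prec(n^{-1/2})$, and $\Phi(O_iHO_i)=-\Phi(H)$. So $E\Phi=0$ once the off-diagonal entries of row $i$ are Gaussian. Replace these entries one at a time. The replacement of $H_{ij}$ costs
$$\tfrac16E[H_{ij}^3]\;E\big[\partial_{ij}^3\Phi\big|_{H_{ij}=0}\big]+O_\prec(n^{-5/2}).$$
For $j\in I$ this is $O_\prec(n^{-2})$.

For $j\notin I$, set the $j$th coordinates of the probes to zero. This changes $\partial_{ij}^3\Phi$ by $O_\prec(n^{-1})$ and makes $\Phi$ invariant under conjugation by $O_j$. Then $\partial_{ij}^3\Phi|_{H_{ij}=0}$ is odd under that conjugation, so its mean vanishes once row $j$ is Gaussian. Making row $j$ Gaussian changes this mean by $O_\prec(n\cdot n^{-3/2}\cdot n^{-1/2})=O_\prec(n^{-1})$. The replacement of $H_{ij}$ thus costs $O_\prec(n^{-5/2})$.

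Summing over $j$ gives $E\Phi=O_\prec(n^{-3/2})$. We may therefore give independent uniform signs to all coordinates outside $I$, at total cost $O_\prec(n^{-1/2})$. The signed rows $(x_a(i))_a$ are independent and centered, with the same covariance as for Gaussian probes. Replacing them one at a time by Gaussian rows costs another $O_\prec(n^{-1/2})$.

*Step 2: Sparse vectors.* Let $R=\lfloor n^{1/5}\rfloor$. Write each Gaussian probe as $R^{-1/2}$ times a sum of $R$ independent copies. Replace each copy in turn by $\pm e_i$, with a uniform sign and with $i$ uniform in its block outside $I$. After a rescaling by $1+O(1/n)$, the first two moments agree, so the total cost is $O_\prec(R^{-1/2})$. With probability $1-O(R^2/n)$, the new vectors have unit norm and disjoint supports $I_a$ of size $R$. Condition on them.

*Step 3: Rotation.* Put $I'=\bigcup_aI_a$. Make the entries of $H$ between $I'$ and its complement Gaussian, at cost $O_\prec(Rn^{-1/2})$. Delete the off-diagonal entries within $I'$, at cost $O_\prec(R^2n^{-1/2})$ by Proposition 2. The law of the matrix is now invariant under orthogonal transformations of each $\mathbb R^{I_a}$. Rotate each sparse vector to a coordinate vector, and undo the two changes to $H$ at the same cost.

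For coordinate probes, $EF$ depends only on the list of blocks, by exchangeability. ∎

### 7.4 The Limit of the Inverse

We use two elementary observations about vectors $g,g_1,g_2,\dots$ that are i.i.d. $N(0,I/n)$ and independent of everything else.

**(G1)** If $w^Tg$ is tight, then $\|w\|=O_P(\sqrt n)$. Consequently, if $g_1^TMg_2$ is tight, then $\|M\|=O_P(n)$.

**(G2)** Let $M$ be real with a fixed number of columns. Then $R^{-1}\sum_{r\le R}M^Tg_rg_r^TM$ approximates $M^TM/n$, with relative error tending to zero in probability as $R\to\infty$, uniformly in $n$ and $M$. Joint limits involving $M^TM/n$ can therefore be found by letting $n\to\infty$ and then $R\to\infty$.

Call a centered Gaussian vector *normalized* if it is independent of $H$ and has covariance $\sum_k\theta_k\Pi_k/n_k$, where $\theta_k\ge0$ and $\sum_k\theta_kv_k=1$.

**Proposition 4.** *For independent normalized Gaussian vectors $g_1,\dots,g_p$, the matrix $\Gamma=(g_a^TGg_b)$ converges in distribution to $\mathcal C_p$. Moreover, $H$ is invertible with probability tending to one, and $\|H^{-1}\|=O_P(n)$.*

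*Proof. Step 1: The weights $\theta_k$ do not matter.* Two normalized covariances differ by $\Theta/n$, where $\Theta=\sum_k\vartheta_k\Pi_k$ is bounded and $\sum_kn_k\vartheta_kv_k=0$. We interpolate between the covariances and use Gaussian integration by parts. For smooth functions of $S(\Gamma)$, it then suffices to show
$$n^{-1}g_a^TG\Theta G^\#g_b\prec n^{-1/3}\quad(G^\#=G\text{ or }\bar G),\qquad n^{-1}\operatorname{tr}(\Theta G)\prec n^{-1/3}. \tag{15}$$

By (10) and (12), $\mathbf u_\alpha^T\Theta\mathbf u_\beta\prec n^{-1/3}+|\lambda_\alpha|\delta_{\alpha\beta}$ for eigenvalues in $[-c_0,c_0]$. Also $\mathbf u_\alpha^Tg_a\prec n^{-1/2}$. The last bound in (13) thus proves the first estimate for the part where both eigenvalues lie in this interval. In each remaining part, one resolvent factor has norm at most $1/c_0$. Those parts contribute $O_\prec(n^{-1/2})$, by the second bound in (13).

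For the trace, take $t=n^{-1/3}$. By (10) and (11), $n^{-1}\operatorname{tr}(\Theta G_t)\prec t$. Since $\mathbf u_\alpha^T\Theta\mathbf u_\alpha\prec|\lambda_\alpha-\mathrm it|$ for every $\alpha$,
$$n^{-1}\operatorname{tr}\big(\Theta(G-G_t)\big)\prec\frac tn\sum_\alpha|\lambda_\alpha-\mathrm i\eta|^{-1}\prec t.$$
This proves (15).

*Step 2: Two symmetries.* Pass to a subsequence along which $S(\Gamma)$ converges in distribution for every $p$. Let $S_p$ have the limit law. Giving all $g_a$ the same covariance shows that this law is $O(p)$-invariant.

Now add a vertex $0$ to block $1$. Let $h$ be its column in the enlarged matrix, without the diagonal entry, and let $G^+$ be the enlarged resolvent. The vector $h$ is a combination of random probes with coefficients $(n_kV_{1k}/n)^{1/2}$. By (1), Proposition 3 and Step 1, we may take $g_1=\sqrt{v_1}\,h$ without changing the limit law.

Let $\Gamma^+$ be the matrix of $G^+$ at the vectors $e_0/\sqrt{v_1},g_2,\dots,g_p$. By the Schur complement formula, $\Gamma^+$ is the sweep on the first coordinate of
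$$\Gamma+v_1(\mathrm i\eta-H_{00})e_1e_1^T.$$
Hence $S(\Gamma^+)\Rightarrow\Omega S_p\Omega$, with $\Omega=\mathrm{diag}(-\mathrm i,1,\dots,1)$.

On the other hand, Proposition 3 for the enlarged matrix replaces $e_0/\sqrt{v_1}$ by a normalized Gaussian vector. By Step 1, the law of $\Omega S_p\Omega$ is therefore $O(p)$-invariant too.

The closed subgroup of $U(p)$ preserving the law of $S_p$ thus contains both $O(p)$ and $\Omega^{-1}O(p)\Omega$. Its Lie algebra contains all $e_ae_b^T-e_be_a^T$ and, for $b\neq1$, all $\mathrm i(e_1e_b^T+e_be_1^T)$. Conjugating by permutations gives all $\mathrm i(e_ae_b^T+e_be_a^T)$ with $a\ne b$. These matrices generate $\mathfrak{su}(p)$, so the law of $S_p$ is $SU(p)$-invariant.

*Step 3: Identification.* Since $I-S(\Gamma)=2\mathrm i(\Gamma+\mathrm i)^{-1}$, Proposition 1(b) shows that $\Gamma$ is tight. Take the $g_a$ isotropic. By (G1), $\|Gg_a\|^2=O_P(n)$ and $\|G\|=O_P(n)$.

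The first bound gives $\operatorname{Im}\Gamma_{aa}=\eta\|Gg_a\|^2\to0$ in probability, so the limit is real. Proposition 1(c) identifies it as $\mathcal C_p$, whatever the subsequence. The second bound gives the claim about $H^{-1}$, because $\min_\alpha\lambda_\alpha^2=\|G\|^{-2}-\eta^2$ and $n\eta\to0$. ∎

To each probe $x_a$ in block $l$, attach vectors $\hat x_a$ and $\hat x_a^1,\dots,\hat x_a^K$ in an auxiliary Euclidean space, with
$$\|\hat x_a\|^2=v_l,\qquad\langle\hat x_a,\hat x_a^k\rangle=0,\qquad\langle\hat x_a^k,\hat x_a^{k'}\rangle=\frac{Q_{lk}\delta_{kk'}-Q_{lk}Q_{lk'}}{v_l}. \tag{16}$$
Vectors attached to different probes are orthogonal.

**Proposition 5.** *For any family of probes, with blocks $l_a$, there is a Cauchy form $\mathcal C$ such that, jointly in $a,b,k$,*
$$x_a^TH^{-1}x_b\Rightarrow\mathcal C(\hat x_a,\hat x_b),\qquad x_a^TH\Pi_kH^{-1}x_b\Rightarrow Q_{l_ak}\delta_{ab}+\mathcal C(\hat x_a^k,\hat x_b).$$

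*Proof.* We first prove this with $G$ in place of $H^{-1}$. By Proposition 3, we may take coordinate probes on a set $I$. Let $G^-$ be the resolvent with $I$ removed, and let $X=H_{I^cI}$ have columns $h_a$. Then
$$G_{II}=(H_{II}-\mathrm i\eta-X^TG^-X)^{-1},\qquad(H\Pi_kG)_{II}=(H_{II}\Pi_k-X^T\Pi_kG^-X)G_{II}.$$

The vectors $\Pi_kh_a$ are independent multiples of random probes. By Propositions 3 and 4, the values of $G^-$ at these vectors converge to those of a Cauchy form $\mathcal C^0$ at orthogonal vectors $\hat h_{ak}$. Their squared norms are $\pi_kV_{l_ak}v_k=Q_{l_ak}/v_{l_a}$. Put
$$\hat h_a=\sum_k\hat h_{ak},\qquad\hat x_a=v_{l_a}\hat h_a,\qquad\hat x_a^k=\hat h_{ak}-Q_{l_ak}\hat h_a.$$
These vectors satisfy (16).

Let $C=(\mathcal C^0(\hat h_a,\hat h_b))$, which is almost surely invertible. Since $H_{II}\to0$,
$$G_{II}\Rightarrow-C^{-1},\qquad(H\Pi_kG)_{ab}\Rightarrow Q_{l_ak}\delta_{ab}+\sum_{a'}\mathcal C^0(\hat x_a^k,\hat h_{a'})(C^{-1})_{a'b}.$$
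By (7), these are the stated limits, where $\mathcal C$ is the sweep of $\mathcal C^0$ on the span of the $\hat h_a$.

Finally, enlarge the family by Gaussian probes and apply (G1). This shows that $\|Gx_a\|$ and $\|G\Pi_kHx_a\|$ are $O_P(\sqrt n)$. Since $G-H^{-1}=\mathrm i\eta GH^{-1}$ and $\eta\|H^{-1}\|=o_P(1)$, also $\|H^{-1}x_b\|=O_P(\sqrt n)$. Replacing $G$ by $H^{-1}$ therefore changes the array by $O_P(n\eta)=o_P(1)$. ∎

### 7.5 Proofs of the Classification Results

Suppose the test vertex is in block $q$, and write
$$\varphi=\phi/\sqrt n=ZBe_q+\xi.$$
The vector $\xi$ is a combination of $K$ random probes, whose squared coefficients tend to $\pi_lV_{lq}$.

We extend the hat notation linearly to combinations of probes with convergent coefficients. Thus $\|\hat z_l\|^2=\pi_lv_l$, and $\|\hat\xi\|^2=1/v_q$ by (1). For any $\sigma\in\mathbb R^K$, put
$$\bar\sigma=Q\sigma,\qquad\Sigma=\sum_k\sigma_k\Pi_k,\qquad\bar\Sigma=\sum_k\bar\sigma_k\Pi_k,\qquad\hat x^\sigma=\sum_k\sigma_k\hat x^k.$$

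Let $x=Za+x_0$, where $x_0$ is a combination of random probes, possibly including those in $\xi$. Define
$$\begin{aligned}
\mu(x,\sigma)&=\sigma_q\sum_l\pi_la_lB_{lq}+\lim x_0^T\bar\Sigma\xi,\\
w(x,\sigma)&=\hat x^\sigma+\sum_l\frac{u_l}{\pi_lv_l}\hat z_l,\qquad u=(B^{-1}D_\sigma B-D_{\bar\sigma})D_\pi a.
\end{aligned}$$
The limit is taken in probability and is deterministic.

**Proposition 6.** *The matrix $A$ is invertible with probability tending to one. Jointly over finitely many pairs $(x,\sigma)$,*
$$n^{-1/2}x^TA\Sigma\hat\beta\Rightarrow\mu(x,\sigma)+\frac{\langle w(x,\sigma),\mathbf N\rangle}{\sqrt{v_q\Lambda_m}},$$
*where $\mathbf N$ is a standard Gaussian vector independent of $\Lambda_m$.*

*Proof. Step 1: Restoring the mean.* By Proposition 5, $T=Z^TH^{-1}Z+n^{-1/2}B^{-1}$ has an almost surely invertible limit. The Woodbury formula then shows that $A$ is invertible with probability tending to one. With $\gamma(y)=T^{-1}Z^TH^{-1}y$, it gives
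$$\sqrt nA^{-1}y=H^{-1}(y-Z\gamma(y)),\qquad nZ^TA^{-1}y=B^{-1}\gamma(y).$$
Consequently,
$$x^TA\Sigma A^{-1}y=x^TZBD_\sigma B^{-1}\gamma(y)+x^TH\Sigma H^{-1}(y-Z\gamma(y)).$$

Let $y=Zb+y_0$, with $y_0$ a combination of random probes. Then $\gamma(y)=b+\gamma(y_0)+o_P(1)$, and $x^TZ\to a^TD_\pi$. Let $\mathcal C'$ be the sweep of $\mathcal C$ on the span of the $\hat z_l$. Proposition 5 and (7) give $\gamma_l(y_0)\Rightarrow\mathcal C'(\hat z_l,\hat y_0)/(\pi_lv_l)$. Substituting, we obtain jointly
$$\begin{aligned}
x^TA\Sigma A^{-1}y&\Rightarrow a^TD_\pi BD_\sigma B^{-1}b+\lim x_0^T\bar\Sigma y_0+\mathcal C'(w(x,\sigma),\hat y_0),\\
\sqrt n\,e_j^TA^{-1}y&\Rightarrow\mathcal C'(\hat e_j,\hat y_0)\qquad(j\le m).
\end{aligned} \tag{17}$$

*Step 2: Discarding columns.* Let $M$ have columns $\sqrt nA^{-1}e_j$, $j\le m$. They span the orthogonal complement of the retained columns of $A$. With $f=A^{-1}\Sigma Ax$, it follows that
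$$n^{-1/2}x^TA\Sigma\hat\beta=f^T\varphi-f^TM(M^TM)^{-1}M^T\varphi. \tag{18}$$
The last term is absent when $m=0$.

By the Cramér–Wold device, it suffices to treat a linear combination of such vectors $f$. We keep the name $f$ for it, and write $\mu$ and $w$ for the corresponding combinations.

Apply (17) to $y=\varphi$ and to fresh vectors $g_1,\dots,g_R\sim N(0,I/n)$. The deterministic term is $\mu$ for $\varphi$, and $0$ for each $g_r$. The vectors $w,\hat e_1,\dots,\hat e_m,\hat\xi,\hat g_1,\dots,\hat g_R$ are mutually orthogonal. Put $\mathbf F=(f,M)$, $\bar v=\sum_l\pi_lv_l$ and $\Delta=\mathrm{diag}(\|w\|,\|\hat e_1\|,\dots,\|\hat e_m\|)$. Proposition 1(a), with $p=m+1$, gives
$$\mathbf F^T\varphi\Rightarrow(\mu,0,\dots,0)^T+v_q^{-1/2}\Delta X_0,\qquad\mathbf F^Tg_r\Rightarrow\bar v^{1/2}\Delta X_r,$$
where $X_0,\dots,X_R$ are independent $N(0,W)$ given $W$. By (G2), also $\mathbf F^T\mathbf F/n\Rightarrow\bar v\Delta W\Delta$, jointly with the first limit.

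Thus (18) converges to $\mu+\|w\|v_q^{-1/2}\varrho$, where $\varrho$ is the residual from the Gaussian regression of the first coordinate of $X_0$ on the others. Given $W$, this residual is centered normal with variance $1/(W^{-1})_{11}$. Finally, $(W^{-1})_{11}$ is distributed as $\Lambda_m$. ∎

#### 7.5.1 Proof of Lemma 1

Let $\sigma^j$ be the indicator of the blocks of class $j$, so that $f_j=A\Sigma^j\hat\beta$. Apply Proposition 6 to all pairs $(g_r,\sigma^j)$, with fresh $g_r\sim N(0,I/n)$. Here $\mu(g_r,\sigma^j)=0$. For fixed $j$, the vectors $w(g_r,\sigma^j)$ are orthogonal, with squared norm $\omega_j$ by (16).

By (G2) and the law of large numbers, $\|f_j\|^2/n^2\Rightarrow\omega_j/(v_q\Lambda_m)$ jointly in $j$. Since $|r_j-\|f_j\||\le\sqrt n$, the lemma follows. ∎

#### 7.5.2 Proof of Lemma 2

By (4) and the normal equations, $(r_2^2-r_1^2)/n=n^{-1/2}\varphi^TA\Sigma\hat\beta$. Apply Proposition 6 with $x=\varphi$, so that $a=Be_q$ and $u=u^q$.

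Since $\xi^T\bar\Sigma\xi\to\sum_l\pi_l\bar\sigma_lV_{lq}$, we have $\sigma_q\mu(\varphi,\sigma)=\mu_q$. By (16) and the identity $B_{lq}^2+V_{lq}=B_{lq}$,
$$\|\hat\varphi^\sigma\|^2=\sum_l\pi_lB_{lq}(1-\bar\sigma_l^2)/v_l.$$
The vector $\hat\varphi^\sigma$ is orthogonal to every $\hat z_l$. Hence $\|w(\varphi,\sigma)\|^2=v_q\tau_q^2$. ∎

#### 7.5.3 Proof of Theorem 1

The variable $\mathcal N/\sqrt{\Lambda_m}$ is symmetric, has no atoms, and has full support. Lemma 2 therefore gives the formula for $L(m)$ and shows that $0<L(m)<1$.

Let $p=m+1$ and $\mathcal B\sim\mathrm{Beta}(p/2,p/2)$. Craig's formula states that $P(\mathcal N>t)=\frac1\pi\int_0^{\pi/2}e^{-t^2/(2\sin^2\theta)}d\theta$ for $t\ge0$. For $x>0$ it gives
$$\Psi_m(x)=\frac1\pi\int_0^{\pi/2}E(1+y_\theta\mathcal B)^{-p-1/2}\,d\theta,\qquad y_\theta=\frac{x^2}{\sin^2\theta}.$$
By Euler's integral, $E(1+y\mathcal B)^{-p}=(1+y)^{-p/2}$. So the integrand lies between $(1+y_\theta)^{-(p+1)/2}$ and $(1+y_\theta)^{-p/2}$.

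The upper bound gives $\Psi_m(x)\le\frac12(1+x^2)^{-p/2}$. The lower bound, applied near $\theta=\pi/2$, then gives $m^{-1}\log\Psi_m(x)\to-\frac12\log(1+x^2)$. This proves the claims when $\kappa>0$. If instead some $\mu_q\le0$, then $L(m)\ge\pi_q/2$ for every $m$. ∎

#### 7.5.4 Proof of Theorem 2

By Lemma 1, $r_j^2/r_{j'}^2\to\omega_j/\omega_{j'}$ in probability. This gives the claims about $\hat Y$ and $L_n$.

If every entry of $V$ equals $V_0$, then $Q_{lk}=\pi_k$, and
$$\omega_j-\omega_{j'}=\sqrt{V_0}\,(p_j-p_{j'})(1-p_j-p_{j'}).$$
For $J\ge3$ and $j\ne j'$, the last factor is positive. So the minimizers are the rarest classes.

By the implicit function theorem, $\omega_j-\omega_{j'}$ is real-analytic on the connected set of all $(B,\pi)$ with entries in $(0,1)$, including singular $B$. The last display shows that it does not vanish identically. Its zero set therefore has measure zero. ∎

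#### 7.5.5 Proof of Theorem 3

Put $\rho=\phi-A\beta$, so that $\|\rho\|\le\epsilon_n\sqrt n\to0$. For any $\sigma$, let $M_\sigma=A\Sigma A^{-1}$. By (17) and (G1), each of $\|M_\sigma\|$, $\|M_\sigma\phi\|$ and $\|M_\sigma^T\phi\|$ is $O_P(n)$.

Each $f_j$ thus differs from its value for the exact solution by $o_P(n)$, so Lemma 1 still holds. For two classes, (4) gives
$$r_2^2-r_1^2=(\phi+\rho)^TM_\sigma(\phi-\rho)=\phi^TM_\sigma\phi+o_P(n),$$
so Lemma 2 still holds as well. ∎
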